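# Clean Data vs. Negative Value: How Much of a Perfect Training Set Can KNN-Shapley Reject?

Claude

*Autonomous unpublished manuscript*

## Abstract

A training point with negative Shapley value is commonly treated as harmful and discarded. Jia et al. (CVPR 2021) recommend computing these values with a $K$-nearest neighbor ($K$NN) surrogate, and support this choice with an order-preservation theorem.

*How much correctly labeled data can this rule discard? Would a stronger order-preservation theorem protect it?* We study i.i.d. training and validation sets of equal size $N$. We construct noise-free three-class distributions in the plane on which $K$NN is perfectly accurate for all $K\le\sqrt N$, yet all but an $O(1/\log N)$ fraction of the training points have negative value. The remaining points share one label. This fraction is optimal up to a constant among planar distributions with a density on which $K$NN is accurate. In dimension $2\le d\le\frac1{10}\log_2N$, the optimal fraction is $\exp(-\Theta(d+\log\log N))$.

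For 1NN in dimension $\mathrm{poly}(1/\epsilon)$, we also construct a noise-free distribution in which a $1-\epsilon$ fraction of the points lower the expected accuracy at every positive sample size. Deleting the harmful points reduces the accuracy from $1$ to at most $\epsilon$.

## 1. Introduction

Data importance scores are often used to decide what to remove from a training set [1, 2]. Jia et al. [1] discard low-valued points to eliminate watermarks and to summarize data. For domain adaptation, they train only on points of positive value. Their preferred score is the $K$NN-Shapley value, which has a closed form [3]. We examine the limits of this approach through two questions.

**Q1: Negative Value vs. Bad Data?** Suppose that all labels are correct, that training and validation data have the same distribution, and that $K$NN makes no validation errors. The Shapley values then sum to one, so one might expect a substantial share of them to be positive.

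Earlier work gives reasons for caution but does not settle this case. Wang et al. [4] prove that Shapley values cannot determine which of two subsets is better when the utility is an arbitrary set function. Their utilities need not come from a learner on i.i.d. data. Bai and Zhi [5] quantify the loss of top-$k$ selection in a coverage model, where all Shapley values are positive. Yang et al. [6] observe empirically that harmful points can have positive $K$NN-Shapley value. We ask about the opposite error: *how many clean points can have negative value, and can one still learn from the rest?*

**Q2: Order-Preservation vs. Utility?** A score is order-preserving if it ranks points by their expected contribution to a random training set. Theorem 2 of [1] asserts this property for $K$NN-Shapley with one validation point. Its extension to several validation points requires them to agree on the order. The ideal improvement would be a score that preserves order for the whole validation distribution at every sample size. *Would filtering by such a score be safe?*

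**Technical Contributions.**

- For three classes in any fixed dimension $d\ge2$, we show that the worst-case fraction of positive values is $\Theta(1/\log N)$. The worst case is over distributions with a density on which $K$NN is accurate. For $d\le\frac1{10}\log_2N$, we determine the dependence on $d$ up to a constant in the exponent (Theorems 2 and 3).
- In our examples, discarding negative values erases every class but one, and more data does not help. The same happens with two classes in the plane, where the surviving fraction is $O(1/\sqrt{\log N})$.
- We answer Q2 negatively for 1NN with population accuracy in high dimension (Theorem 4). A single distribution defeats the expected leave-one-out, Shapley and Banzhaf values.

To our knowledge, these are the first matching bounds on the amount of clean i.i.d. data that $K$NN-Shapley can reject.

## 2. Background: Data Importance for Nearest Neighbors

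Let $D$ be a training set of $N$ labeled points in $\mathbb R^d$, and let $K\le N$. For a validation point $v$ and $S\subseteq D$, let $U_v(S)$ be $1/K$ times the number of points with $v$'s label among its $\min\{K,|S|\}$ nearest neighbors in $S$. As in [1], the utility $U(S)$ is the average of $U_v(S)$ over the validation set. We write $\nu(z)$ for the Shapley value of $z$ under $U$. By efficiency, $\sum_z\nu(z)=U(D)$.

For $K=1$, $U$ is the validation accuracy of 1NN. The failures below therefore occur even when there is no surrogate error.

### 2.1 The KNN-Shapley Value

Sort $D$ by Euclidean distance from $v$. Set $c_j=1$ if the $j$th point has $v$'s label and $c_j=0$ otherwise, and set $c_{N+1}=0$.

**Theorem 1 (Jia et al. [3]).** *Let $w_j=1/\max\{K,j\}$. Under $U_v$, the point $z$ of rank $r$ has Shapley value*
$$\phi_v(z)=\sum_{j=r}^N(c_j-c_{j+1})w_j=c_rw_r-\sum_{j=r+1}^Nc_j(w_{j-1}-w_j).\tag{1}$$

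In particular, $|\phi_v(z)|\le1/r$. The value $\nu(z)$ is the average of $\phi_v(z)$ over $v$.

### 2.2 Order-Preservation

Given a random training set $T$, put $G(z)=\mathbb E[U(T\cup\{z\})-U(T)]$. A score is *order-preserving* [1] at two points with different scores if $G$ orders them strictly in the same way. When $T$ consists of $n$ independent draws from the data distribution, we write $\Delta_n(z)$ for $G(z)$.

Mixtures of the $\Delta_n$ include the distributional Shapley value [7] and the expected leave-one-out, Beta Shapley [8] and Banzhaf [9] values.

## 3. Theoretical Limits of Filtering by Data Importance

Proofs appear in the appendix. In Sections 3.1 and 3.2, the training and validation sets are independent i.i.d. samples of size $N$ from one distribution.

### 3.1 A Guarantee on the Number of Positive Values

**Theorem 2.** *Suppose that the features have a density on $\mathbb R^d$ and that $N\ge3$. With probability at least $1-1/N$, for every $K\le N$,*
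$$\frac{|\{z\in D:\nu(z)>0\}|}{N}\ \ge\ \frac{U(D)}{55\cdot5^d\ln N}.$$

The proof uses Stone's cone argument [10] to bound the value of any one point. It ignores the labels, so one might hope for a much better bound on clean data. The next result rules this out.

### 3.2 Clean Data Attains the Guarantee

**Definition 1.** A distribution is *clean* if its features are uniform on finitely many disjoint closed balls and its label is constant on each ball.

**Theorem 3.** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, and consider either of these settings:*

*(a) three labels, $2\le d\le\frac1{10}\log_2N$, and $\rho=C\min\{1/\ln N,\ 2^{-d/10}\}$;*

*(b) two labels, $d=2$, and $\rho=C/\sqrt{\ln N}$.*

*There is a clean distribution on $\mathbb R^d$ such that, with probability at least $1-1/N$, the following hold for every $K\le\sqrt N$:*

1. *$U(D)=1$, and every leave-one-out value is zero.*
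2. *At most $\rho N$ training points have $\nu(z)\ge0$.*
3. *All these points have label 1.*

*As $N\to\infty$, the label probabilities tend to $(\frac25,\frac3{10},\frac3{10})$ in (a) and to $(\frac12,\frac12)$ in (b). With the distribution and $\rho$ held fixed, the conclusions also hold at every larger sample size.*

Theorems 2 and 3(a) match up to a constant for fixed $d\ge2$. Throughout the stated range of $d$, both bounds are $\exp(-\Theta(d+\log\log N))$.

The construction rests on a cancellation between scales. If labels are evenly mixed with frequencies $p$ across an $n$-fold range of neighborhood sizes, a point with label $y$ gains about $(p_y-\|p\|_2^2)\ln n$ in $N\nu$. We make label 1 the most frequent label at coarse scales and a minority at fine scales. The two contributions can then be tuned to have a negative sum for every label. A few label-1 points lie outside the fine mixture, and they collect all the positive value.

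### 3.3 Exact Order-Preservation Is Not Enough

We now take $K=1$ and let $U$ be the population accuracy, with $U(\emptyset)=0$.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a distribution $P$ on $\mathrm{poly}(1/\epsilon)$ points in dimension $\mathrm{poly}(1/\epsilon)$, with two equally likely labels that are determined by the features. Its support contains disjoint sets $\mathcal B$ and $\mathcal Q$ such that:*

1. *$P(\mathcal B)\ge1-\epsilon$, and $\Delta_n(z)<0$ for all $z\in\mathcal B$ and all $n\ge1$.*
2. *$\Delta_n(z)>0$ for all $z\in\mathcal Q$ and all $n\ge1$.*
3. *The whole support has accuracy $1$, but every subset that contains $\mathcal Q$ and avoids $\mathcal B$ has accuracy at most $\epsilon$.*

It is classical that the expected error of 1NN need not decrease with the sample size [11]. Here almost all points are individually harmful at all positive sample sizes, and yet removing them destroys the classifier.

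To answer Q2, let $z_\star$ have either label and be farther from each support point than the diameter of the support. Then $\Delta_n(z_\star)=0$ for $n\ge1$, while $\Delta_0=1/2$ for every point. Every mixture $G$ of the $\Delta_n$ with some weight on $n\ge1$ therefore satisfies
$$G(b)<G(z_\star)<G(q)\qquad(b\in\mathcal B,\ q\in\mathcal Q).$$
Any order-preserving score that separates these points ranks them in this way. Keeping the support points that outscore the useless point $z_\star$ leaves accuracy at most $\epsilon$.

## 4. Consequences for Applications

We apply Theorem 3(a), with $N$ large, to three workflows of [1].

**Domain Adaptation.** Training on positive-valued points can fail even when the source and target domains coincide. Two of the three classes disappear. Any downstream learner that predicts only labels it has seen then has accuracy $2/5+o(1)$.

**Data Summarization.** By Theorem 2, at least $\sqrt N$ points have positive value, and in the plane $\Theta(N/\log N)$ do. Every top-valued summary up to that size contains one label. The distribution consists of at most $N^{1/6}$ equally likely balls (Appendix B). A random summary of size $\lceil\sqrt N\rceil$ meets all of them with probability $1-o(1)$, and then has perfect 1NN accuracy.

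**Watermark Removal.** Add $n_w\le N/5$ watermarks with arbitrary labels from $\{1,2,3\}$, each farther from every validation point than all the clean data. By (1), the values of clean points can only decrease. A watermark whose label has validation frequency $\hat p$ has value at least
$$\frac{\hat p}{N+n_w}-\Big(\frac1N-\frac1{N+n_w}\Big)=\frac{\hat p-n_w/N}{N+n_w}.$$
With high probability every label has $\hat p>1/5$, so this is positive. Every watermark then outranks all but an $O(1/\log N)$ fraction of the clean data. This conclusion concerns the averaged score and does not cover the max-$K$NN-Shapley variant of [1].

## 5. Conclusion

Correct labels, matching domains and perfect $K$NN accuracy guarantee positive value for only a $\Theta(1/\log N)$ fraction of a three-class training set in fixed dimension $d\ge2$. Exact order-preservation does not make filtering safe either, so guarantees for these workflows need further assumptions on the data. Our examples are worst-case constructions with large constants, and we make no claim about how often the effect occurs in practice. For two classes in the plane, the gap between $1/\log N$ and $1/\sqrt{\log N}$ remains open.

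## Appendix A. Proof of Theorem 2

Fix a training point $z$ and place it at the origin. A $\frac12$-net of the unit sphere partitions $\mathbb R^d\setminus\{0\}$ into at most $5^d$ cones of angular diameter at most $60^\circ$. If $u$ and $v$ lie in one cone and $|u|<|v|$, then
$$|u-v|^2\le|u|^2+|v|^2-|u||v|<|v|^2.$$
Thus $u$ is closer to $v$ than $z$ is.

Condition on $z$ and on the unordered set of the other $2N-1$ training and validation features. The training features form a uniformly random subset of proportion $(N-1)/(2N-1)\ge2/5$. Within each cone, sort the features by their norms, which are almost surely distinct.

By Hoeffding's inequality for sampling without replacement [12], the first $t$ features of a cone include fewer than $t/5$ training features with probability at most $e^{-2t/25}$. For $t\ge50\ln N$ this is at most $N^{-4}$. Over all $z$ and all cones there are fewer than $2N^2$ prefixes. Hence, with probability at least $1-1/N$, none of these events occurs.

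In that case, a validation point in position $t\ge50\ln N$ of its cone gives $z$ rank at least $t/5$. Since $|\phi_v(z)|$ is at most the reciprocal of the rank,
$$N\nu(z)=\sum_v\phi_v(z)\le5^d\Big(50\ln N+\sum_{50\ln N<t\le2N}\frac5t\Big)\le55\cdot5^d\ln N.$$
The positive values sum to at least $U(D)$, which proves the theorem. ∎

## Appendix B. Proof of Theorem 3

### B.1 Reduction to a Finite Configuration

A *configuration* is a set $Z$ of $M$ labeled points. Use $Z$ for both training and validation with $K=1$, so that each point is first in its own neighbor list. Define
$$V(x)=\sum_{v\in Z}\phi_v(x).$$
All our estimates of $V$ hold however distance ties are broken. We may therefore perturb each final configuration so that it has no ties.

**Lemma 1.** *Let $Z$ have no ties. Let $P$ be uniform on sufficiently small balls of equal radius around its points, with the corresponding labels. Suppose that $N\ge M^6$ and that $N$ exceeds an absolute constant. With probability at least $1-1/N$, the following hold for every $K\le\sqrt N$:*

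- *Each ball contains at most $2N/M$ training points.*
- *$U(D)=1$, and all leave-one-out values vanish.*
- *$|N\nu(z)-V(x)|\le1/2$ for every training point $z$ in the ball around $x$.*

*Proof.* Choose the radius so that every point of ball $v$ sees the balls one after another, in the order of $v$'s list. Put $\theta=1/(6M^2)$. By Chernoff's bound, all training and validation counts of the balls lie in $(1\pm\theta)N/M$, except with probability
$$4M\exp\big(-N/(108M^5)\big)\le1/N.$$
Each ball then has more than $K$ training points, and the first two claims follow.

Let $n_v$ be the validation count of ball $v$. Let $F_{v,j}$ be the training count of the first $j$ balls in its list. In the first sum of (1), only the last point of each ball contributes. Using the ranks $r_v(x)$ and indicators $c_{v,j}$ of $Z$, we get
$$N\nu(z)=\sum_{v\in Z}\ \sum_{j\ge r_v(x)}(c_{v,j}-c_{v,j+1})\frac{n_v}{F_{v,j}}.$$
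Replacing $n_v/F_{v,j}$ by $1/j$ gives $V(x)$. Each of the at most $M^2$ terms changes by at most $3\theta$. ∎

It now suffices to construct configurations with $M\le N^{1/6}$ in which $V\le-1$ outside a small set of label-1 points.

### B.2 The Value of an Even Mixture

All constants in $O(\cdot)$ below are absolute. Write $y_v$ for the label of $v$. For a probability vector $p$, put
$$a_y(p)=p_y-\|p\|_2^2.$$

Call $Y\subseteq Z$ *isolated* if each of its points is closer to all of $Y$ than to any other point. In the list of any $v\in Y$, a point outside $Y$ then has rank above $|Y|$. Hence
$$\Big|\sum_{v\in Y}\phi_v(x)\Big|\le1\qquad(x\notin Y).\tag{2}$$

**Lemma 2.** *Let $x$ have rank $r$ in $v$'s list, let $r\le b\le M$, and let $q\in[0,1]$. If $|\sum_{j=r+1}^t(c_j-q)|\le H$ for all $r<t\le b$, then*
$$\Big|\phi_v(x)-\frac{c_r-q}{r}\Big|\le\frac H{r^2}+\frac1b.$$

*Proof.* By (1),
$$\frac{c_r-q}r-\phi_v(x)=\sum_{j=r+1}^b\frac{c_j-q}{j(j-1)}+\Big(\sum_{j>b}\frac{c_j}{j(j-1)}-\frac qb\Big).$$
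Summation by parts bounds the first sum in absolute value by $H/r^2$. Both terms in the parentheses lie in $[0,1/b]$. ∎

A *ring with frequencies $p$* consists of $n\ge3$ clusters of $g$ points, placed at the vertices of a regular $n$-gon and satisfying two conditions.

- The clusters are so small that every point sees them in order of cyclic distance. Two clusters at the same cyclic distance may interleave.
- For each label $y$, any $k$ consecutive clusters contain $kgp_y$ points of that label, up to an error of at most $g$.

Identical clusters satisfy the second condition. It can also be met with $g=1$ and two labels whenever $np_1$ is an integer: give vertex $i$ label 1 exactly when $\lfloor(i+1)p_1\rfloor>\lfloor ip_1\rfloor$.

**Lemma 3.** *Let $Y$ be an isolated ring of $n$ clusters with frequencies $p$. If $x$ has label $y$ and lies in the cluster $Y_0$, then*
$$\sum_{v\in Y\setminus Y_0}\phi_v(x)=a_y(p)\ln n+O(1).$$

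*Proof.* Let $v$ lie at cyclic distance $k\ge1$ from $Y_0$. The rank of $x$ in its list is between $(2k-1)g$ and $(2k+1)g$. Every prefix of this list within $Y$ is an arc of clusters together with at most $2g$ further points. Lemma 2 thus applies with $q=p_{y_v}$, $H=6g$ and $b=ng$. It gives
$$\phi_v(x)=\frac{\mathbb 1[y_v=y]-p_{y_v}}{2kg}+O\Big(\frac1{k^2g}+\frac1{ng}\Big).$$
The errors sum to $O(1)$.

Let $s_k$ be the average of $\mathbb 1[y_v=y]-p_{y_v}$ over the $k$th cluster clockwise from $Y_0$. By the second ring condition, the partial sums of $s_k-a_y(p)$ have absolute value at most $2$. Summation by parts yields
$$\sum_{k\le n/2}\frac{s_k}{2k}=\tfrac12a_y(p)\ln n+O(1).$$
The counterclockwise clusters contribute the same amount up to $O(1)$. ∎

### B.3 Three Labels in the Plane

For $R$ a multiple of $5$, let $A$ and $B$ be rings of $R$ single points with frequencies $(\frac25,\frac35,0)$ and $(\frac25,0,\frac35)$. When these rings are isolated, Lemma 3 shows that a point's own ring contributes to its value
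$$-\tfrac6{50}\ln R+O(1)\quad\text{for label 1},\qquad\tfrac4{50}\ln R+O(1)\quad\text{for labels 2 and 3}.\tag{3}$$

Fix a large constant $\Lambda$. A *cell* consists of $A$, $B$ and a set $E$ of $\lceil2R\Lambda/\ln R\rceil$ points of label 1. Shrink and separate the three parts so that each is isolated. The proportion $\beta$ of $E$ in the cell satisfies $\beta\ln R\to\Lambda$ as $R\to\infty$. The cell has label frequencies
$$p=\Big(\frac{2+3\beta}5,\ \frac{3(1-\beta)}{10},\ \frac{3(1-\beta)}{10}\Big),$$
so
$$a_1(p)=\frac{3+24\beta-27\beta^2}{50},\qquad a_2(p)=a_3(p)=-\frac{2+21\beta+27\beta^2}{50}.$$

Let $Z$ be a ring of $J=\lceil R^2e^{-18\Lambda}\rceil$ identical cells. Then $\ln J=2\ln R-18\Lambda+o(1)$.

Take $x$ with label $y$ in a copy of $A$ or $B$. Its own ring contributes (3). The rest of its cell contributes $O(1)$ by (2). The other cells contribute $a_y(p)\ln J+O(1)$ by Lemma 3. The terms of order $\ln R$ cancel. For $R$ large in terms of $\Lambda$, what remains is
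$$V(x)=\begin{cases}(48-54)\Lambda/50+O(1),&y=1,\\(36-42)\Lambda/50+O(1),&y=2,3.\end{cases}$$
Both expressions are at most $-1$ once $\Lambda$ is a sufficiently large absolute constant.

Take $R=5\lfloor N^{1/20}\rfloor$. For large $N$ we have $M\le3R^3\le N^{1/6}$. The exceptional points are the copies of $E$, whose proportion is $\beta=O(1/\ln N)$.

### B.4 Three Labels in High Dimension

We now let all cells share the exceptional points. This uses the tendency of central points to become hubs in high dimension [13].

Let $k=d-1$ be large and put $J=2^k$. Choose positive weights $\omega_1,\dots,\omega_k$ that sum to $1$, have distinct subset sums, and are sufficiently close to $1/k$. The *sites* are the $J$ unit vectors $(\pm\sqrt{\omega_1},\dots,\pm\sqrt{\omega_k},0)$.

Two sites that differ on the coordinate set $I$ have squared distance $4\sum_{i\in I}\omega_i$. Every site therefore sees the same distances $0=\ell_1<\dots<\ell_J$. In particular, for each $j$, a given site is the $j$th nearest site of exactly one site.

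Put $j_0=\lceil2^{0.9k}\rceil$ and $j_1=\Lambda j_0$, where $\Lambda$ is a large integer constant. A distance of at most $1$ requires $|I|\le k/4$, and there are at most $2^{0.82k}$ such sets. By complementation of $I$, half of the distances are below $\sqrt2$. So for large $k$,
$$1<\ell_{j_0}<\ell_{j_1+1}<\sqrt2.$$

At each site place a tiny cell $A\cup B$, with both rings isolated and with $R$ to be chosen below. The cell has $g=2R$ points and frequencies $p=(\frac25,\frac3{10},\frac3{10})$.

For each $j_0<j\le j_1$, place a tiny *hub cluster* of $g$ label-1 points at $(0,\dots,0,t_j)$. Choose $t_j\in(0,1)$ so that
$$\ell_j<\sqrt{1+t_j^2}<\ell_{j+1}.$$
The hub clusters are at distance less than $1$ from each other and more than $1$ from the sites. Their union is therefore isolated.

Every point of a cell has a neighbor list made of three stretches:

1. The first $j_0$ cells.
2. Cells $j_0+1,\dots,j_1$, each followed by a hub cluster.
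3. The remaining cells.

The label frequencies are $p$ in the first and third stretches and $p'=\frac12(p+(1,0,0))$ in the second. Let $\pi_j\in[j,2j]$ be the position of the $j$th cell among all cells and hub clusters.

Suppose that $x$ lies in the $j$th cell of $v$'s list, with $j\ge2$. Apply Lemma 2 with $H=4g$, with $b$ the end of the stretch containing $x$, and with $q$ the frequency of $y_v$ in that stretch. This gives
$$\phi_v(x)=\frac{\mathbb 1[y_v=y_x]-q}{g\pi_j}+O\Big(\frac1{gj^2}+\frac1b\Big).$$
For each $j$, the points $v$ in question form exactly one cell. Each stretch thus accounts for at most $b$ points $v$, and the errors sum to $O(1)$. Since $\langle p,p'\rangle=\|p\|_2^2+\frac3{100}$, the other cells contribute
$$a_{y_x}(p)\,W-\tfrac3{100}W'+O(1),\qquad W=\sum_{j=2}^J\frac1{\pi_j},\quad W'=\sum_{j=j_0+1}^{j_1}\frac1{\pi_j}.$$
Here $a(p)=(\frac3{50},-\frac2{50},-\frac2{50})$ and $W'\ge\frac12\ln\Lambda-1$.

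The number $W\le\ln J$ does not depend on $R$, so we may take $R=5\lceil e^{W/2}\rceil$. Then (3) cancels $a_{y_x}(p)W$ up to $O(1)$. By (2), the hubs and the other ring of $x$'s cell contribute $O(1)$. Every point outside the hubs therefore satisfies
$$V(x)\le-\tfrac3{200}\ln\Lambda+O(1)\le-1$$
for a suitable absolute constant $\Lambda$.

The hubs have proportion at most $j_1/J=O(2^{-d/10})$. For $d\le\frac1{10}\log_2N$ and large $N$, we also have $M\le40J^{3/2}\le N^{1/6}$.

To prove (a), use this configuration when $2^{-d/10}<1/\ln N$, which forces $d$ to be large. Otherwise, embed the planar configuration in $\mathbb R^d$. In both cases the exceptional proportion tends to zero, which gives the stated label probabilities. Lemma 1 gives the other claims, at sample size $N$ and at every larger size.

### B.5 Two Labels in the Plane

Let $R$ be a multiple of $s(2s+1)$. A cell now has two isolated parts. One is a ring of $R$ single points with frequencies $p=(s,s+1)/(2s+1)$. The other is a set $E$ of $R/s$ points of label 1. The cell has frequencies $p'=(s+1,s)/(2s+1)$, and $E$ makes up a fraction $1/(s+1)$ of it.

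Let $Z$ be a ring of $R$ identical cells. By Lemma 3 and (2), a point $x$ with label $y$ outside the copies of $E$ has
$$V(x)=\big(a_y(p)+a_y(p')\big)\ln R+O(1)=-\frac{\ln R}{(2s+1)^2}+O(1).$$
Take $s=\lfloor c\sqrt{\ln N}\rfloor$, and let $R$ be the largest multiple of $s(2s+1)$ not exceeding $N^{1/20}$. For a small absolute constant $c$ and large $N$, we have $V(x)\le-1$ and $M\le2R^2\le N^{1/6}$. Lemma 1 proves (b). ∎

## Appendix C. Proof of Theorem 4

**The distribution.** Let $M=2^L$ be large, and put $\eta=M^{-1/5}$ and $h=M^{-1/2}$. For each of the two labels, create the following atoms:

- $M$ *bulk* atoms with that label, each of mass $m$. Organize them into dyadic blocks of sizes $1,2,\dots,M$, and call the blocks of size two *pairs*.
- For each block $I$, a *probe* with the opposite label and mass $\eta P(I)$.
- For each pair, a *decoy* with the opposite label and mass $M^{-3}$.
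- One *hub* with that label and mass $h$.

Choose $m$ so that the total mass is $1$. By symmetry, each label has mass $1/2$. The atoms outside the bulk have total mass $O(M^{-1/5}\log M)$, which is at most $\epsilon$ for some $M=\mathrm{poly}(1/\epsilon)$. For large $M$ we have $1/3\le Mm\le1/2$. The decoys have total mass $M^{-2}$. Let $\mathcal B$ be the bulk and $\mathcal Q$ the set of decoys.

**The geometry.** Order the distances between distinct atoms by the following levels, from shortest to longest. Break ties within a level arbitrarily.

1. The two atoms of a pair.
2. A decoy and an atom of its pair, or a decoy and a probe with the same label.
3. A hub and a bulk atom with the same label.
4. A probe and an atom of its block.
5. Two probes with the same label.
6. Any other two atoms with different labels, neither of them a decoy.
7. Any other two atoms with the same label.
8. Any other two atoms. These have different labels and include a decoy.

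Every such order can be realized by perturbing a regular simplex (see [14]). Indeed, set the $i$th squared distance to $1+i\tau$. For small $\tau>0$, the associated Gram matrix remains positive definite.

If $S$ contains $\mathcal Q$ and avoids $\mathcal B$, the nearest neighbor in $S$ of each bulk atom is its decoy, which has the wrong label. This proves claim 3.

**Choosing a scale.** Fix $n\ge1$, let $T\sim P^n$, and put $\lambda=1-3m/2$. Let $\mu$ be the largest block mass that is at most $1/(4n)$, or $\mu=m$ if there is none. In either case,
$$\mu\ge\frac1{8n},\qquad(1-3\mu/2)^n\ge\frac{\lambda^n}2.\tag{4}$$
For a block $I$ of mass $\mu$, let $I^+$ consist of $I$, its probe and all decoys. For large $M$, we have $P(I^+)\le3\mu/2$.

Adding $z$ to $T$ can change the prediction at $v$ only if $z$ is closer to $v$ than all of $T$. Hence $\Delta_n(z)$ is an expected gain on the atoms with $z$'s label, minus an expected loss on the other atoms.

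**Bulk atoms are harmful.** Let $z\in\mathcal B$, and let $I$ be its block of mass $\mu$. Consider the following event: the first draw is a probe with the same label as $I$'s probe but a different block size, and all later draws miss $I^+$.

These probes have total mass at least $\eta/3$. By (4), the event has probability at least $\eta\lambda^n/6$. On this event, $I$'s probe is classified correctly by $T$ and incorrectly once $z$ is added. The expected loss is therefore at least
$$\eta\mu\cdot\frac{\eta\lambda^n}6\ \ge\ \frac{M^{-2/5}}{48}\cdot\frac{\lambda^n}n.\tag{5}$$

Gains can arise at three kinds of atoms.

- *The atoms of $z$'s pair.* Here $T$ must miss the pair, and must either contain its decoy or miss the hub with $z$'s label. The gain is at most
$$2m\big[nM^{-3}(1-2m)^{n-1}+(1-2m-h)^n\big].$$
- *The hub and decoys with $z$'s label.* Here $T$ must miss all bulk atoms with that label. The gain is at most $(h+M^{-2})(2/3)^n$.
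- *Other bulk atoms and probes with $z$'s label.* These see $z$ at level 7, so $T$ must consist entirely of decoys. The gain is at most $M^{-2n}$.

We have $1-2m\le\lambda e^{-m/2}$ and $1-2m-h\le\lambda e^{-h}$. The first bound is thus at most
$$\frac{\lambda^n}n\big(4mM^{-3}n^2e^{-nm/2}+2mne^{-nh}\big)=\frac{\lambda^n}n\,O\Big(\frac{M^{-3}}m+\frac mh\Big)=O(M^{-1/2})\frac{\lambda^n}n.$$
Since $\lambda\ge0.9$, the other two bounds are also $O(M^{-1/2})\lambda^n/n$. These constants do not depend on $n$. For large $M$, the loss (5) therefore exceeds the total gain for every $n\ge1$. This proves claim 1.

**Decoys are helpful.** Let $z\in\mathcal Q$. Apart from the atoms of its own pair, every atom with the opposite label sees $z$ at level 8. No atom with the correct label lies beyond that level, so $z$ causes no loss there. On its own pair, the expected loss is at most $2m(1-2m)^n\le2m\lambda^n$.

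Now take any block $I$ of mass $\mu$ whose probe has $z$'s label. Consider the event that exactly one draw lies in $I$ and all other draws miss $I^+$. By (4), it has probability at least
$$n\mu(1-3\mu/2)^{n-1}\ge\lambda^n/16.$$
On this event, the probe is misclassified by $T$ and corrected by $z$. These probes have total mass $\eta Mm\ge\eta/3$, so the expected gain is at least $\eta\lambda^n/48$. For large $M$, this exceeds $2m\lambda^n$ for every $n\ge1$. This proves claim 2. ∎
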